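\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the number of interfering links that the row constraints can ignore}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In a wireless network modeled by a conflict graph, the row constraints admit a set of demands if, for every link, its demand and those of all its neighbors add up to at most the available time $T$. We ask how far these constraints can be relaxed before a demand vector can be feasible on every closed neighborhood and yet infeasible on the network. We prove that if each link of degree $d$ omits its $\min\{\lfloor\sqrt{d+1}\rfloor-1,\lfloor d/26\rfloor\}$ lightest neighbors and the resulting constraints hold, then feasibility on every closed neighborhood implies feasibility. The graph and the demands are arbitrary. If one more neighbor is omitted, there is a counterexample of maximum degree $d$ for every $d\ge624$. We also prove that if the row sums are at most $(1+\varepsilon)T$, where $0<\varepsilon\le1/25$, and every closed neighborhood can be scheduled in time $T$, then the network can be scheduled in time $(1+\varepsilon^3/(1-4\varepsilon))T$. The leading term $\varepsilon^3$ is best possible, including its coefficient.
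\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}

A wireless network that guarantees bandwidth to its links must decide which requests it can honor. Links that interfere have to transmit at different times, so the answer can depend on the whole network. A distributed admission control mechanism uses tests that each link can carry out from the demands in its own vicinity. Such tests usually either reject some demands that could be met, or accept some that cannot.

The simplest test of the first kind is given by the \emph{row constraints}: each link adds its own demand to the demands of the links that interfere with it, and compares the sum with the available time. A natural test of the second kind is given by the \emph{neighborhood constraints}: each link checks that it and its neighbors could be scheduled if the rest of the network were silent.

Ganesan \cite{Ganesan:2009} showed that the row constraints have a little room to spare. If the conflict graph is connected, and is neither complete nor an odd cycle, then every link may leave its lightest neighbor out of the sum. This suggests a question: how many neighbors can be left out? An overloaded clique must always be rejected, so we impose the neighborhood constraints, which every feasible demand vector satisfies anyway. We then determine how many neighbors a link of large degree can ignore. We also determine, to leading order, how much extra time may be needed when the row sums are allowed to exceed the available time by a small percentage.

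Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prior} compares our results with earlier ones. Section~\ref{sec:structure} describes the bottleneck of a network whose row constraints almost hold. This description is applied to truncated row constraints in Section~\ref{sec:truncated} and to scaled row constraints in Section~\ref{sec:scaled}. The examples in Section~\ref{sec:examples} show that both results are sharp.

\subsection{Model and problem formulation}
\label{sec:model}

A \emph{conflict graph} is a finite simple graph $G$ whose vertex set $L$ is the set of links. Adjacent links cannot be active together. A \emph{demand vector} is a map $\tau:L\to\mathbb{R}_{\ge0}$. A \emph{schedule} for $\tau$ assigns nonnegative times to the independent sets of $G$ so that the sets containing a link $v$ receive total time at least $\tau(v)$. Its \emph{duration} is the sum of all the assigned times. By passing to subsets, we can always make a schedule meet each demand exactly.

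Let $T^*(\tau)$ be the least duration of a schedule for $\tau$. This is the fractional chromatic number of the weighted graph $(G,\tau)$. Given $T>0$, we call $\tau$ \emph{feasible within duration $T$} if $T^*(\tau)\le T$.

\bigskip\noindent\textbf{Notation.}
The set of neighbors of $v$ is $\Gamma(v)$, its size is $d(v)$, and $\Gamma[v]:=\Gamma(v)\cup\{v\}$. For $X\subseteq L$, let $\Gamma(X)$ be the set of links with a neighbor in $X$. For a function $f$ on links, $f(X):=\sum_{v\in X}f(v)$. The words \emph{light} and \emph{heavy} refer to demands. The \emph{row sum} of $v$ is $\tau(\Gamma[v])$. Throughout the paper,
$$\eta:=1/25 .$$

\noindent\textbf{The constraints.}
The \emph{clique constraints} require $\tau(K)\le T$ for every clique $K$. The \emph{neighborhood constraints} require, for every $v$, that the restriction of $\tau$ to the subgraph induced by $\Gamma[v]$ be feasible within duration $T$. Both are necessary for feasibility.

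Let $\lambda_k(\tau,v)$ be the total demand of the $k$ lightest neighbors of $v$. The row constraint of $v$ \emph{with $k$ neighbors ignored} is
$$\tau(\Gamma[v])-\lambda_k(\tau,v)\le T .$$

\subsection{Prior work and our contributions}
\label{sec:prior}

The row constraints were shown to be sufficient in \cite{Hamdaoui:2005} and \cite{Gupta:2007}. Their worst-case performance, and the version with one neighbor ignored, are given in \cite{Ganesan:2009}. Tests that solve the scheduling problem on a local subnetwork are analyzed for primary interference in \cite{Ganesan:2018}. For the related degree condition $\tau(v)(d(v)+1)\le T$, Kelly and Postle \cite{Kelly:Postle} showed that $d(v)+1$ can be lowered to $d(v)+1/2$ when the clique constraints hold.

The closest earlier result concerns ordinary coloring. Molloy and Reed \cite{Molloy:Reed:2014} proved that if the maximum degree $\Delta$ is sufficiently large, and $c$ is above a threshold of the form $\Delta-\sqrt{\Delta}+O(1)$, then a graph is $c$-colorable if all its closed neighborhoods are. Emden-Weinert, Hougardy and Kreuter \cite{EHK} proved hardness below this range, and Bamas and Esperet \cite{Bamas:Esperet} gave distributed versions of both results. In our terms, these results treat equal demands and schedules made of whole time slots. The usual reduction from weighted to unweighted graphs, which replaces links by cliques, does not extend them to general demands. It multiplies $\Delta$ and $\Delta+1-c$ by about the same factor, and so leaves the square-root range.

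For general demands, the fractional form of Reed's bound \cite[Sec.~21.3]{Molloy:Reed:book} has a local version due to McDiarmid and a weighted version due to Edwards and King \cite[Thm.~6]{Edwards:King}. It implies that $T^*(\tau)\le(1+\varepsilon/2)T$ if the clique constraints hold and the row sums are at most $(1+\varepsilon)T$.

We prove two results for arbitrary conflict graphs and arbitrary demands that satisfy the neighborhood constraints.
\begin{itemize}
\item The row constraints remain sufficient when each link of degree $d$ ignores
$$\kappa(d):=\min\bigl\{\lfloor\sqrt{d+1}\rfloor-1,\ \lfloor d/26\rfloor\bigr\}$$
neighbors (Theorem~\ref{thm:truncated}). This is a weighted fractional counterpart of the Molloy--Reed theorem in which each link uses its own degree. With $\kappa+1$ in place of $\kappa$, it fails for every maximum degree $d\ge624$.
\item If the row sums are at most $(1+\varepsilon)T$ and $0<\varepsilon\le1/25$, then the relative amount of extra time needed is at most $\varepsilon^3/(1-4\varepsilon)$ (Theorem~\ref{thm:scaled}). Thus the error is cubic, where Reed's bound gives a linear error. When $1/\varepsilon$ is an integer, the error can be as large as $\varepsilon^3/(1-\varepsilon)$.
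\end{itemize}

Some ingredients of the proofs are borrowed. We split the graph into near-cliques and a remainder, as in \cite{Molloy:Reed:book,Molloy:Reed:2014}. We count the links that have only one active neighbor, as in the proof of the fractional Reed bound. We treat the near-cliques by independent transversals, which Edwards and King \cite{Edwards:King} also combined with that bound. Our examples use the reducers of \cite{EHK,Molloy:Reed:2014}. The main new step is to read the decomposition off an optimal dual solution. After that, an expectation argument and a theorem of Haxell suffice, and no concentration inequality is needed.

\section{Nearly satisfied row constraints}
\label{sec:structure}

\subsection{Prices and critical instances}

We use linear programming duality in the following form. The values of $w$ are called \emph{prices}. An outcome of a random set always means an outcome of positive probability.

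\begin{Lemma}
\label{lem:dual}
Let $\mathcal A$ be a family of subsets of a finite nonempty set $U$, closed under taking subsets and containing all singletons. Let $\tau:U\to\mathbb R_{>0}$, and let $t$ be the least duration of a schedule for $\tau$ that uses only members of $\mathcal A$. Then there are a nonempty $U'\subseteq U$, prices $w:U'\to\mathbb R_{>0}$ and a random member $A\subseteq U'$ of $\mathcal A$ such that
\begin{itemize}
\item $\Pr(v\in A)=\tau(v)/t$ for all $v\in U'$, and
\item every outcome of $A$ has maximum total price among the members of $\mathcal A$ contained in $U'$.
\end{itemize}
\end{Lemma}

\pf
The dual program maximizes $\sum_v w(v)\tau(v)$ subject to $w\ge0$ and $w(X)\le1$ for all $X\in\mathcal A$. Let $U'$ be the support of an optimal $w$. Choose a member of $\mathcal A$ with probability proportional to its time in an optimal schedule, and let $A$ be its intersection with $U'$. By complementary slackness, $w(A)=1$ always, and the demands on $U'$ are met exactly.
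\done

\begin{Definition}
A \emph{critical instance} consists of a conflict graph with at least one link, positive demands $x$, positive prices $w$, and a random independent set $I$, such that $\Pr(v\in I)=x(v)$ for all $v$ and every outcome of $I$ is an independent set of maximum price. The \emph{excess} of a link and the \emph{value} of a set of links are
$$\ex(v):=x(\Gamma[v])-1,\qquad \val(X):=\sum_{u\in X}w(u)x(u).$$
\end{Definition}

Given $\tau\ne0$, discard the links of zero demand and apply Lemma~\ref{lem:dual} to the independent sets. This gives a critical instance on an induced subgraph of $G$, with $x=\tau/T^*(\tau)$.

In a critical instance, put $n(v):=|I\cap\Gamma[v]|$. Prices are positive, so $n(v)\ge1$ always. Hence
\begin{equation}
\label{eq:markov}
\Pr(n(v)\ge2)\le\mathbb E[n(v)-1]=\ex(v).
\end{equation}

\begin{Lemma}
\label{lem:exchange}
In a critical instance, let $Q$ be a clique, and let $J$ be an independent set, disjoint from $Q$, whose links are adjacent to all of $Q$. If $w(q)<w(J)$ for every $q\in Q$, then $x(Q)\le\ex(J)$.
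\end{Lemma}

\pf
The set $I$ contains some $q\in Q$ with probability $x(Q)$. In that event $n(u)\ge2$ for some $u\in J$, since otherwise $(I\setminus\{q\})\cup J$ would be an independent set of higher price. Now apply (\ref{eq:markov}) and the union bound.
\done

\subsection{Scheduling around heavy cliques}

We need the following theorem of Haxell \cite{Haxell:2001}. Let $b$ be a positive integer. If the vertices of a graph of maximum degree at most $b$ are partitioned into classes of size at least $2b$, then some independent set contains a vertex of every class.

The next lemma schedules the links that are only loosely attached to the heavy cliques, while leaving room for one active link in every heavy clique at all times.

\begin{Lemma}
\label{lem:extension}
Let $x$ be a positive demand vector with $x(\Gamma[v])<26\eta$ for all $v$. Let $K_1,\ldots,K_p,R$ be disjoint sets of links, where $p\ge0$, such that
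\begin{enumerate}
\item each $K_i$ is a clique with $x(K_i)\ge21\eta$;
\item $x(\Gamma(y)\cap K_i)\le2\eta$ for all $y\in R$ and all $i$;
\item $x(Q)\le22\eta$ for every clique $Q\subseteq R$.
\end{enumerate}
Call $A\subseteq R$ \emph{extendable} if there are $z_i\in K_i$ such that $A\cup\{z_1,\ldots,z_p\}$ is independent. Then the empty set is extendable, and the demands on $R$ have a schedule of duration less than $1$ that uses only extendable sets.
\end{Lemma}

\pf
Every $z\in K_i$ satisfies
\begin{equation}
\label{eq:out}
x(\Gamma(z)\setminus K_i)<5\eta .
\end{equation}

\emph{Step 1: transversals.} Suppose that for some of the indices $i$ we are given $K_i'\subseteq K_i$ with $x(K_i')\ge10\eta$. We claim that some independent set contains a link of each $K_i'$. Replace each link $z$ of these sets by $\lceil Mx(z)\rceil$ copies. Join two copies if their originals are adjacent and lie in different cliques. If $M$ is a large multiple of $5$, then the degrees are at most $M/5$ by (\ref{eq:out}), and the classes have size at least $2M/5$. Haxell's theorem proves the claim.

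It follows that the empty set and all singletons of $R$ are extendable. We may assume $R\ne\emptyset$. Let $t$ be the least duration of a schedule for $R$ by extendable sets. Lemma~\ref{lem:dual} gives $R'\subseteq R$, prices $w'$ and a random extendable set $A\subseteq R'$. Fix an outcome $A$, which is necessarily nonempty, and links $z_1,\ldots,z_p$ that extend it.

\emph{Step 2: freezing some cliques.} For a set $S$ of indices, write $Z_S:=\{z_i:i\in S\}$. Start with $S=\emptyset$. As long as some $i\notin S$ satisfies
$$x\bigl(K_i\cap\Gamma(A\cup Z_S)\bigr)>7\eta,$$
add it to $S$. For the final set $S$, put
$$B:=R\cap\Gamma(Z_S),\qquad a:=\sum_{u\in A}x(\Gamma(u)\setminus R).$$
Each $i\in S$ satisfies
$$7\eta< x(K_i\cap\Gamma(A))+\sum_{j\in S\setminus\{i\}}x(K_i\cap\Gamma(z_j)).$$
Sum over $i\in S$, add $x(B)\le\sum_{j\in S}x(R\cap\Gamma(z_j))$, and use (\ref{eq:out}). This gives
$$7\eta|S|+x(B)\le a+5\eta|S|.$$
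Since also $x(B)\le5\eta|S|$, we get $a\ge\frac75x(B)$, and so
\begin{equation}
\label{eq:frozen}
4x(B)\le3a .
\end{equation}

\emph{Step 3: exchanges.} Let $A'\subseteq A$ and $Y\subseteq R'\setminus B$, where $|Y|\le2$ and $A'\cup Y$ is independent. Then $A'\cup Y$ is extendable. Indeed, keep $z_i$ for $i\in S$. For $i\notin S$, the set $K_i\setminus\Gamma(A\cup Z_S\cup Y)$ has demand at least $21\eta-7\eta-4\eta=10\eta$, so Step~1 applies.

As $A$ has maximum price, this has three consequences. First, $A\cap\Gamma[y]\ne\emptyset$ for every $y\in R'\setminus B$. Second, if such a $y$ has $A\cap\Gamma[y]=\{u\}$, then $w'(y)\le w'(u)$. Third, for $u\in A$, let $C(u)$ be the set of $y\in R'\setminus B$ with $A\cap\Gamma[y]=\{u\}$ and $w'(y)=w'(u)$. Then $C(u)$ is a clique, since two nonadjacent members could replace $u$. Thus $x(C(u))\le22\eta$.

\emph{Step 4: counting.} Put $s(u,y):=\sgn(w'(u)-w'(y))$. Every $y\in R'\setminus B$ satisfies
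$$\sum_{u\in A\cap\Gamma[y]}\bigl(3+s(u,y)+\mathbf 1_{y\in C(u)}\bigr)\ge4 .$$
Indeed, the sum is nonempty and each term is at least $2$. If there is only one term, it equals $4$ by Step~3.

Let $\phi(u):=\sum_{y\in\Gamma(u)\cap R'}x(y)s(u,y)$. Multiply the last inequality by $x(y)$, sum over $y\in R'\setminus B$, and add (\ref{eq:frozen}). We obtain
\begin{align*}
4x(R')&\le\sum_{u\in A}\bigl(3x(\Gamma[u])+\phi(u)+22\eta\bigr)\\
&<\sum_{u\in A}\bigl(4+\phi(u)\bigr),
\end{align*}
because $3\cdot26\eta+22\eta=4$. The function $\phi$ does not depend on the outcome $A$, and $\sum_{u\in R'}x(u)\phi(u)=0$ since $s$ is antisymmetric. Taking expectations gives $4x(R')<4x(R')/t$. Hence $t<1$.
\done

\subsection{A local bottleneck}

\begin{Proposition}
\label{prop:structure}
Suppose a critical instance has $\ex(v)<\eta$ for all $v$. After multiplying all prices by a positive constant, there is a nonempty clique $K$, whose links all have price $1$, with the following properties. Here $H$ is the set of links outside $K$ that are adjacent to all of $K$, and $D:=K\cup H$.
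\begin{itemize}
\item[(a)] Every link of $H$ has price less than $1$, and any two nonadjacent links of $H$ have total price at most $1$.
\item[(b)] $\val(D)\ge1$.
\item[(c)] $x(K)\ge1-\ex(v)$ for every $v\in K$.
\end{itemize}
\end{Proposition}

\pf
Call a clique a \emph{core} if its demand is at least $21\eta$ and it is inclusion-maximal among the cliques on which $w$ is constant. Let $K_1,\ldots,K_p$ be the cores. Let $W_i$ be the price of a link of $K_i$, and define $H_i$ and $D_i$ as in the statement.

No link of $H_i$ has price $W_i$, by maximality. Since $x(K_i)>2\eta$, Lemma~\ref{lem:exchange} shows that an independent subset of $H_i$ of size at most two has price at most $W_i$. So every core satisfies (a), once the prices are divided by $W_i$.

Next we show that
\begin{equation}
\label{eq:gap}
x(\Gamma(y)\cap K_i)\le2\eta\quad\text{for all }y\notin D_i .
\end{equation}
Choose $z\in K_i$ not adjacent to $y$. Then (\ref{eq:gap}) follows from Lemma~\ref{lem:exchange} with $Q=\Gamma(y)\cap K_i$ and $J=\{y,z\}$.

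The sets $D_i$ are disjoint. Indeed, if $u\in D_i\cap D_j$, then $K_i\cup K_j\subseteq\Gamma[u]$, so $x(K_i\cap K_j)\ge16\eta$ and $W_i=W_j$. By (\ref{eq:gap}), a link of $K_j\setminus K_i$ would lie in $H_i$, which has no link of price $W_i$. So $K_j\subseteq K_i$, and $i=j$ by maximality.

Let $R$ be the set of links in no $D_i$. Suppose $Q$ is a clique with $x(Q)>22\eta$, and let $v$ be a link of highest price in $Q$. By Lemma~\ref{lem:exchange} with $J=\{v\}$, the links of $Q$ of lower price have total demand less than $\eta$. The other links of $Q$ therefore lie in a core, so $Q\not\subseteq R$. All the hypotheses of Lemma~\ref{lem:extension} now hold.

Let $\alpha$ be the maximum price of an independent set, and let $W:=\sum_iW_i$. Since $\alpha=\mathbb E[w(I)]$,
$$\alpha=\val(R)+\sum_i\val(D_i).$$
Every extendable set $A$ has $0\le w(A)\le\alpha-W$. By Lemma~\ref{lem:extension}, $\val(R)\le t(\alpha-W)$ for some $t<1$. If $p=0$, this says $\alpha\le t\alpha$, which is false. So $p\ge1$ and $\sum_i\val(D_i)\ge W$. Choose $i$ with $\val(D_i)\ge W_i$, put $K=K_i$, and divide the prices by $W_i$. Then (a) and (b) hold.

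For (c), fix $v\in K$ and note that $D\subseteq\Gamma[v]$. We claim that every outcome satisfies
\begin{equation}
\label{eq:pointwise}
w(I\cap D)\le n(v)-1+|I\cap K| .
\end{equation}
If $I$ meets $K$, then the left side is $1$ and (\ref{eq:pointwise}) holds. Suppose $I$ misses $K$. If $n(v)=1$, then the link in $I\cap\Gamma[v]$ has price at least $1$, since $v$ could replace it. So it is not in $H$, and $I\cap D=\emptyset$. If $n(v)\ge2$, then (a) gives
$$w(I\cap D)\le\max\{1,|I\cap D|-1\}\le n(v)-1.$$
This proves (\ref{eq:pointwise}). Taking expectations gives $1\le\val(D)\le\ex(v)+x(K)$.
\done

In the setting of Proposition~\ref{prop:structure}, call an independent set $J\subseteq D$ \emph{expensive} if $w(J)>1$. Such a set has at least two links, so it lies in $H$. By Lemma~\ref{lem:exchange},
\begin{equation}
\label{eq:expensive}
x(K)\le\ex(J)\quad\text{for every expensive }J .
\end{equation}

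\section{Truncated row constraints}
\label{sec:truncated}

Recall that $\kappa(d)=\min\{\lfloor\sqrt{d+1}\rfloor-1,\lfloor d/26\rfloor\}$. Equivalently, $\kappa(d)$ is the largest integer $k\ge0$ for which the number $m=d-k$ of neighbors still counted satisfies
\begin{equation}
\label{eq:km}
m\ge k(k+1)\quad\text{and}\quad m\ge25k .
\end{equation}
For $d\ge624$ we have $\kappa(d)=\lfloor\sqrt{d+1}\rfloor-1$.

\begin{Theorem}
\label{thm:truncated}
Let $G$ be a conflict graph, and let $\tau$ be a demand vector such that
\begin{equation}
\label{eq:truncated}
\tau(\Gamma[v])-\lambda_{\kappa(d(v))}(\tau,v)\le T\quad\text{for all }v\in L .
\end{equation}
Then $\tau$ is feasible within duration $T$ if and only if it satisfies the neighborhood constraints.
\end{Theorem}

\pf
Suppose the neighborhood constraints hold but $T^*(\tau)>T$. When $d$ increases by one, $\kappa(d)$ increases by at most one, so $d-\kappa(d)$ is nondecreasing. In an induced subgraph, a link therefore counts no more neighbors than before. It follows that (\ref{eq:truncated}) passes to induced subgraphs, as do the neighborhood constraints.

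We may thus work in a critical instance with $x=\tau/T^*(\tau)$. From now on, degrees and neighborhoods refer to this instance. Write $k(u):=\kappa(d(u))$ and $\lambda(u):=\lambda_{k(u)}(x,u)$. Every closed neighborhood has a schedule of duration less than $1$, and $x(\Gamma[u])-\lambda(u)<1$ for all $u$. Hence $0\le\ex(u)<\lambda(u)$, and so $k(u)\ge1$. The counted neighbors of $u$ have total demand less than $1$, and no ignored neighbor is heavier than a counted one. By (\ref{eq:km}),
\begin{equation}
\label{eq:small}
\ex(u)<\lambda(u)\le\min\Bigl\{\eta,\frac1{k(u)+1}\Bigr\}.
\end{equation}

Take $K,H,D$ from Proposition~\ref{prop:structure}. The set $D$ has value at least $1$ and a schedule of duration less than $1$, so it contains an expensive set. Let $J$ be an inclusion-minimal expensive set. We shall contradict (\ref{eq:expensive}).

Fix $v\in K$, and put $k:=k(v)$ and $m:=d(v)-k$. If $g:\Gamma(v)\to[0,1]$ has $g(\Gamma(v))\ge k$, then $\sum_u g(u)x(u)\ge\lambda(v)>\ex(v)$. So, for every $g:\Gamma(v)\to[0,1]$,
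\begin{equation}
\label{eq:count}
\sum_{u\in\Gamma(v)}g(u)x(u)\le\ex(v)\ \Longrightarrow\ g(\Gamma(v))<k .
\end{equation}

\emph{Step 1: $|J|\ge k+1$.} By (c),
\begin{equation}
\label{eq:rest}
x(\Gamma(v)\setminus K)=1+\ex(v)-x(K)\le2\ex(v).
\end{equation}
Apply (\ref{eq:count}) with $g=1/2$ outside $K$ and $g=0$ on $K$. This gives $|\Gamma(v)\setminus K|<2k$, so $|K|>m+1-k>k^2$.

Let $u\in H$. If $k(u)\le k$, then $\lambda(u)\le k\,x(K)/|K|$, because $K\subseteq\Gamma(u)$. If $k(u)>k$, then $\lambda(u)\le1/(k+2)$ by (\ref{eq:small}). Thus
\begin{equation}
\label{eq:ports}
\ex(u)<\max\Bigl\{\frac{k\,x(K)}{|K|},\frac1{k+2}\Bigr\}\quad\text{for }u\in H.
\end{equation}
By (c) and (\ref{eq:small}), $x(K)>k/(k+1)$. So the right side of (\ref{eq:ports}) is less than $x(K)/k$, and (\ref{eq:expensive}) gives $|J|\ge k+1$.

\emph{Step 2: $|J|=k+1$ and $\Gamma[v]=K\cup J$.} Now define $g$ on $\Gamma(v)$ by $g=1-w$ inside $D$ and $g=1$ outside $D$. By (b),
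$$\sum_{u\in\Gamma(v)}g(u)x(u)=x(\Gamma[v])-\val(D)\le\ex(v).$$
So $g(\Gamma(v))<k$ by (\ref{eq:count}). Any $J'\subseteq J$ of size $k+1$ then has $w(J')=k+1-g(J')>1$. By minimality, $|J|=k+1$.

Let $\omega$ be the least price of a link in $J$. Minimality also gives $w(J)\le1+\omega$, and hence $k\omega\le1$. For $X:=\Gamma(v)\setminus(K\cup J)$ we have
\begin{equation}
\label{eq:X}
g(X)<k-g(J)=w(J)-1\le\omega<1 .
\end{equation}
In particular $X\subseteq D$, so $\Gamma[v]=D$.

Suppose $z\in X$, and take an outcome $I$ containing $z$. Since $w(z)<w(v)$, this outcome contains a second neighbor $z'$ of $v$; otherwise $v$ could replace $z$. As $z'$ is not adjacent to $z$, it lies in $H$, and $w(z)+w(z')\le1$ by (a). If $z'\in J$, then $g(z)\ge w(z')\ge\omega$. If $z'\in X$, then $g(z)+g(z')\ge1$. Both contradict (\ref{eq:X}). So $X=\emptyset$, and
\begin{equation}
\label{eq:sizeK}
|K|=m\ge k(k+1).
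\end{equation}

\emph{Step 3: $x(K)>(k+1)/(k+2)$.} Let $h$ be a heaviest link of $J$. The other $k$ links of $J$ have total demand at least $\lambda(v)$, so $x(K)+x(h)<1$. With (b), this gives
$$x(h)<1-x(K)\le\val(J).$$
On the other hand, $\sum_{u\in J}(w(u)-\omega)\le1-k\omega$, so
\begin{align*}
\val(J)&=\omega\,x(J)+\sum_{u\in J}(w(u)-\omega)x(u)\\
&\le k\omega\,\frac{x(J)}k+(1-k\omega)\,x(h).
\end{align*}
The right side is a convex combination of $x(J)/k$ and $x(h)$. Since $x(h)<\val(J)$, we must have $\val(J)\le x(J)/k$. By (\ref{eq:rest}),
$$1-x(K)\le\frac{x(J)}k<\frac{2}{25k}<\frac1{k+2}.$$

Finally, substitute Step~3 and (\ref{eq:sizeK}) in (\ref{eq:ports}). Each of the $k+1$ links of $J$ has excess less than $x(K)/(k+1)$. This contradicts (\ref{eq:expensive}).
\done

When at most two neighbors are ignored, it is enough to check cliques.

\begin{Corollary}
\label{cor:two}
Suppose the row constraints hold with two neighbors ignored at links of degree at least $52$, one at links of degree $26$ to $51$, and none at the other links. Then $\tau$ is feasible within duration $T$ if and only if it satisfies the clique constraints.
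\end{Corollary}

\pf
Assume the clique constraints. By Theorem~\ref{thm:truncated}, it suffices to schedule each $\Gamma[v]$. Let $v$ ignore $k\le2$ neighbors.

Suppose $\Gamma(v)$ contains $k$ disjoint nonadjacent pairs. Run the two links of each pair at the same time, and run the pairs and the remaining links one after another. This takes time at most $\tau(\Gamma[v])-\lambda_k(\tau,v)\le T$.

Otherwise, any two nonadjacent pairs in $\Gamma[v]$ intersect. These pairs, if there are any, form a star or a triangle. So $\Gamma[v]$ can be partitioned into a clique and an independent set. Give the links of the clique disjoint intervals in $[0,T]$. Each other link forms a clique with its neighbors in $\Gamma[v]$, so enough time remains for it.
\done

\noindent\emph{Remark:} Corollary~\ref{cor:two} is an analogue, for unequal demands and degrees, of the Borodin--Kostochka conjecture, of which proofs have recently appeared \cite{BK:1,BK:2}. It does not extend to three ignored neighbors, however large the degrees. Join a clique of size $q$ completely to a $5$-cycle, and give every link demand $T/(q+2)$. The clique constraints hold, and so do the row constraints with three neighbors ignored. But the time needed is $(q+5/2)T/(q+2)$.

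\section{Scaled row constraints}
\label{sec:scaled}

We now let every row sum exceed $T$ by a fixed fraction $\varepsilon$, regardless of the degree. The neighborhood constraints are then no longer sufficient, but their error is only of third order.

\begin{Theorem}
\label{thm:scaled}
Let $0<\varepsilon\le1/25$. Suppose $\tau$ satisfies the neighborhood constraints, and $\tau(\Gamma[v])\le(1+\varepsilon)T$ for all $v\in L$. Then
$$T^*(\tau)\le\Bigl(1+\frac{\varepsilon^3}{1-4\varepsilon}\Bigr)T .$$
\end{Theorem}

\pf
We may assume $T^*(\tau)>T$. Put $t:=T/T^*(\tau)$, and pass to a critical instance with $x=\tau/T^*(\tau)$. Every excess is less than $\varepsilon$, and every closed neighborhood has a schedule of duration at most $t$. Take $K,H,D$ from Proposition~\ref{prop:structure}. Then $x(K)\ge1-\varepsilon$.

Let $J$ be expensive. By (\ref{eq:expensive}),
$$|J|\ge\frac{1-\varepsilon}{\varepsilon}.$$
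To bound $w(J)$, condition on the event that $I$ meets $K$, which has probability $x(K)$. The links $u\in J$ with $n(u)=1$ can together replace the link in $I\cap K$, so their total price is at most $1$. By (\ref{eq:markov}), each $u\in J$ has $n(u)=1$ with conditional probability at least $1-\varepsilon/(1-\varepsilon)$. Therefore
$$w(J)\le\frac{1-\varepsilon}{1-2\varepsilon}.$$
These two bounds give
$$w(J)-1\le\frac{\varepsilon}{1-2\varepsilon},\qquad
|J|-w(J)\ge\frac{(1-\varepsilon)(1-3\varepsilon)}{\varepsilon(1-2\varepsilon)}.$$
With $\gamma:=\varepsilon^2/((1-\varepsilon)(1-3\varepsilon))$, we conclude that
\begin{equation}
\label{eq:linear}
w(J)\le1+\gamma\bigl(|J|-w(J)\bigr).
\end{equation}
All prices in $D$ are at most $1$, so (\ref{eq:linear}) also holds for the independent sets $J\subseteq D$ that are not expensive.

Take a schedule of duration at most $t$ that meets the demands on $D$ exactly. Multiply (\ref{eq:linear}) by the time assigned to $J$, and sum over $J$. Since $\val(D)\ge1$ and $x(D)\le1+\varepsilon$,
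$$1\le\val(D)\le t+\gamma\bigl(x(D)-\val(D)\bigr)\le t+\gamma\varepsilon .$$
Hence
$$\frac1t\le\frac1{1-\gamma\varepsilon}
=1+\frac{\varepsilon^3}{1-4\varepsilon+3\varepsilon^2-\varepsilon^3},$$
which is at most $1+\varepsilon^3/(1-4\varepsilon)$.
\done

For example, if the row sums exceed $T$ by at most $4\%$, then demands that pass the neighborhood test need less than $0.008\%$ extra time. Reed's bound gives $2\%$.

For unweighted graphs the theorem reads as follows. Suppose $G$ has maximum degree $\Delta$, and every closed neighborhood has fractional chromatic number at most $c=\Delta+1-k$, where $0<k\le c/25$. Then
$$\chi_f(G)\le c+\frac{k^3}{c(c-4k)}.$$
The additive error tends to zero as $\Delta\to\infty$ whenever $k=o(\Delta^{2/3})$, which is well beyond the square-root range.

\section{Examples}
\label{sec:examples}

In this section $T=1$. Call a demand vector \emph{$r$-locally feasible} if it is feasible on the subgraph induced by each ball of radius $r$ in the conflict graph. The case $r=1$ gives the neighborhood constraints. If $\tau$ is $r$-locally feasible, then no link can certify infeasibility from its own ball.

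\subsection{Ignoring more neighbors}

Fix integers $k,m\ge1$, and give every link demand $1/(m+1)$. The following operation is the reducer construction of \cite{EHK,Molloy:Reed:2014}. To \emph{split} a link $z$, replace it by a clique of $m$ links and by $k+1$ pairwise nonadjacent \emph{ports}, each adjacent to the whole clique. Then hand each edge at $z$ to one of the ports.

Splitting does not affect feasibility. Given a schedule for the old graph, run all ports in the time of $z$, and run the clique in the remaining time. Conversely, the clique occupies time $m/(m+1)$, so every port must use all the remaining time. That time can be given to $z$.

\begin{Proposition}
\label{prop:sharp1}
Let $k,m\ge1$, and let all demands be $1/(m+1)$.
\begin{itemize}
\item[(a)] If $m<k(k+1)$, there is a graph of maximum degree $m+k$ on which the demands are $1$-locally feasible but infeasible.
\item[(b)] If $m<k^2$, then for every $r$ there is a graph of maximum degree at most $m+k$ on which the demands are $r$-locally feasible but infeasible.
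\end{itemize}
\end{Proposition}

\pf
(a) Split one link of the complete graph on $m+2$ links, which is infeasible. Since $m+1\le k(k+1)$, its edges can be handed to at least two ports, with at most $k$ edges per port. The maximum degree is then $m+k$.

Each closed neighborhood has one of three forms. It is the new clique with all its ports, or two cliques of size at most $m+1$ that share a port, or a clique of size $m+1$ with one port not adjacent to all of it. Each of these is $(m+1)$-colorable, and hence feasible.

(b) By a theorem of Erd\H{o}s \cite{Erdos:1959}, there is a graph $F$ of girth greater than $2r+1$ whose independence number is less than $|V(F)|/(m+1)$. The demands on $F$ are infeasible.

While some link has degree $d>m+k$, split it. Hand $\min\{d,k^2\}$ of its edges to $k$ of the ports, at most $k$ to each, and hand the rest to the last port. The last port has degree $m+\max\{0,d-k^2\}<d$. The other new links have degree at most $m+k$, and no other degree changes. So the process ends in an infeasible graph of maximum degree at most $m+k$.

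The links of a ball of radius $r$ in this graph descend from the vertices of a ball of radius $r$ in $F$. The latter ball is a tree, so it is feasible, and its schedule lifts through the splittings.
\done

Now fix $d\ge624$ and $i\in\{1,2\}$, and take $k=\kappa(d)+i$ and $m=d-k$. A link of degree $d'\le d$ that ignores up to $\kappa(d')+i$ neighbors needs to count at most $m$ of them, so its truncated row constraint holds.

For $i=1$ we have $m<k(k+1)$. So Theorem~\ref{thm:truncated} fails if $\kappa$ is replaced by $\kappa+1$. For $i=2$ we have $m<k^2$. So with $\kappa+2$ it fails even if the neighborhood constraints are strengthened to $r$-local feasibility, for any fixed $r$.

\subsection{The cubic error term}

We use weak duality: if $w\ge0$ and every independent set has price at most $\alpha$, then $T^*(\tau)\ge\sum_v w(v)\tau(v)/\alpha$.

\begin{Proposition}
\label{prop:sharp2}
Let $j\ge2$ be an integer and let $\varepsilon=1/j$.
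\begin{itemize}
\item[(a)] There is a $1$-locally feasible instance with all row sums at most $1+\varepsilon$ and $T^*(\tau)\ge1+\varepsilon^3/(1-\varepsilon)$.
\item[(b)] For every $r$, there is an $r$-locally feasible instance with all row sums at most $1+\varepsilon$ and $T^*(\tau)\ge1+\varepsilon^3/52$.
\end{itemize}
\end{Proposition}

\pf
(a) Put $\delta=1/(j(j-1))$. Take a star whose center has demand $1-\delta$ and whose $j$ leaves have demand $\delta$ each. Add a clique of $j$ links of demand $1/j$ each, and join it to the leaves by a perfect matching. The row sums are $1+1/j$ on the star and $1+\delta$ on the clique.

Each closed neighborhood is a star or a clique with one pendant link, and every clique has demand at most $1$. So the instance is $1$-locally feasible, by the last argument in the proof of Corollary~\ref{cor:two}.

Give the center price $j-1$ and every other link price $1$. Every independent set has price at most $j$, while $\sum_v w(v)\tau(v)=j+\delta$. Hence $T^*(\tau)\ge1+\delta/j=1+\varepsilon^3/(1-\varepsilon)$.

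(b) Bollob\'as \cite{Bollobas:1981} showed that there are cubic graphs of arbitrarily large girth in which every independent set contains at most $6/13$ of the vertices. Take one of girth greater than $2r+1$. Replace each vertex by a clique of size $j^2$, and join the cliques of adjacent vertices completely. Let the resulting graph $F$ have $N$ vertices, and put $\delta=1/(2j^2)$. Then $F$ has degree $4j^2-1$ and independence number at most $12\delta N/13$.

Replace each vertex of $F$ by a star whose center has demand $1-\delta$ and whose $2j$ leaves have demand $\delta$ each. Hand the edges at the vertex to the leaves, at most $2j$ to each. All row sums are at most $1+2j\delta=1+\varepsilon$.

A ball of radius $r$ descends from a tree in the cubic graph, and the corresponding part of $F$ is $2j^2$-colorable. Give each color a slot of length $\delta$. Run the leaves of each star in the slot of its color, and run its center at all other times. This proves $r$-local feasibility.

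Give the centers price $2j-1$ and the leaves price $1$. An independent set has price at most $2j-1$ in a star, unless it contains all the leaves, in which case it has price $2j$. The stars of the latter kind form an independent set of $F$. Therefore
$$T^*(\tau)\ge\frac{2j-1+\delta}{2j-1+12\delta/13}\ge1+\frac{\delta}{26j},$$
and the right side equals $1+\varepsilon^3/52$.
\done

So the worst-case relative error in Theorem~\ref{thm:scaled} is $\varepsilon^3+O(\varepsilon^4)$ as $\varepsilon\to0$. For general $\varepsilon$, the lower bound follows by taking $j=\lceil1/\varepsilon\rceil$. Testing balls of any larger fixed radius can reduce this error by at most an absolute constant factor.

\section{Concluding remarks}

We have measured in two ways how far the row constraints can be relaxed while feasibility remains a local matter. A link of degree $d\ge624$ can ignore $\lfloor\sqrt{d+1}\rfloor-1$ neighbors, and the neighborhood constraints remain an exact test. If instead the row sums exceed the available time by a fraction $\varepsilon\le1/25$, the worst-case error of that test is $\varepsilon^3+O(\varepsilon^4)$.

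The constant $1/25$ has not been optimized, and we have not determined the best rule for small degrees. In particular, Theorem~\ref{thm:truncated} ignores no neighbors at links of degree below $26$, where the one-neighbor rule of \cite{Ganesan:2009} still applies to the graphs it covers. The formula $\lfloor\sqrt{d+1}\rfloor-1$ cannot hold for all degrees. Replace each vertex of a $5$-cycle by a triangle, join consecutive triangles completely, and give every link demand $T/7$. This graph is $8$-regular. It satisfies the neighborhood constraints and the row constraints with two neighbors ignored, but it needs time $15T/14$. We do not know whether the formula fails at any other degree.

\end{document}
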